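# Towards the Limits of Jacobian Regularization: Phase versus Conditioning in GAN Training Dynamics

Claude

*Autonomous unpublished manuscript*

## Abstract

Near an equilibrium, two features of the Jacobian slow the training of a generative adversarial network (GAN): a large imaginary-to-real ratio $\zeta$ of its eigenvalues (the *Phase Factor*) and a large ratio $\tau$ between their moduli (the *Conditioning Factor*). Nie and Patel designed the regularization JARE to reduce both. We ask which pairs $(\zeta,\tau)$ can be guaranteed by any regularization matrix. Let $\kappa$ be the condition number of the discriminator Hessian and $\chi$ the squared condition number of the interaction block. Among regularization matrices that are polynomials of bounded degree in these blocks, we prove that the best $\tau$ for a given $\zeta$ has order $\kappa+\sqrt{\kappa\chi}+\kappa\chi/(1+\zeta^2)$. The two factors can therefore only be exchanged for each other, and the fastest regularizations must keep a large Phase Factor. We also determine the different frontier that holds when the interaction block is invertible, where JARE is optimal at bounded $\zeta$. Finally, we show that a bounded number of momentum terms cannot improve the order $\kappa\chi$ at bounded $\zeta$.

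## 1 INTRODUCTION

GANs are trained by following a vector field that is not a gradient, so its Jacobian can have non-real eigenvalues. Nie and Patel (2019) showed that simultaneous gradient descent (SimGD) needs on the order of $\zeta^2$ iterations because of the Phase Factor, and on the order of $\tau$ because of the Conditioning Factor. In their Gaussian example, three other regularizations improve one factor at the expense of the other, while JARE improves both.

Their guarantee for general GANs requires $P^TP$ to be well-conditioned, where $P$ is the interaction block of the Jacobian. This fails whenever the discriminator has a direction on which the generator has no first-order effect, such as an output bias. It is then unclear whether the conflict between the two factors belongs to particular regularizations or to the game itself.

In this work, we show that it belongs to the game, by optimizing over all regularization matrices of bounded order. The best achievable Conditioning Factor is

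$$\tau\;\asymp\;\kappa+\sqrt{\kappa\chi}+\frac{\kappa\chi}{1+\zeta^2}.\tag{1}$$

We first derive the lower bound from a GAN with three parameters. We then attain it in every dimension by regularizing only the discriminator and using two learning rates. As a consequence, keeping the Phase Factor bounded raises the best iteration count from $\kappa+\sqrt{\kappa\chi}$ to $\kappa\chi$.

## 2 RELATED WORK

**Regularizing the Jacobian.** Nagarajan and Kolter (2017), Mescheder et al. (2017, 2018), Balduzzi et al. (2018) and Nie and Patel (2019) analyze particular regularizations. Azizian et al. (2020) view such methods as transformations of the spectrum and compute optimal rates for given spectral shapes. We ask which shapes can be produced.

**Lower bounds.** The linearized GAN is a quadratic problem with affine constraints. Its oracle complexity is $\Theta(\sqrt{\kappa\chi}\log\frac1\epsilon)$ products with $P$ and $P^T$ (Scaman et al., 2017; Salim et al., 2022). See Kovalev and Borodich (2024) and Li and Grigas (2026) for later developments. These bounds correspond to the middle term of (1) and do not involve $\zeta$. Together with Chebyshev acceleration they suggest the order $\kappa\chi$ at $\zeta=0$, but that reasoning loses a power of $\kappa\chi$ as soon as $\zeta>0$. The last term of (1) is our main contribution.

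Bounding stationary methods through characteristic polynomials follows Arjevani et al. (2016) and, for games, Ibrahim et al. (2020). Step 2 in the proof of Theorem 2 is close in spirit to the bounded-root argument of Muehlebach and Jordan (2020).

**Saddle point solvers.** Bramble and Pasciak (1988) gave a block triangular transformation with real positive spectrum. Our matching method is also triangular, and is a gradient method on an augmented Lagrangian. Its analysis separates real from non-real eigenvalues, as do Nagarajan and Kolter (2017) and Zhang et al. (2022). The latter obtain $O(\kappa+\chi)$ iterations for alternating updates. What we add is the tuning along the whole frontier and the proof of its optimality.

## 3 BACKGROUND

### 3.1 GAN DYNAMICS NEAR AN EQUILIBRIUM

The generator $\phi\in\mathbb R^m$ minimizes, and the discriminator $\theta\in\mathbb R^n$ maximizes, an objective $f$. Write $w=(\phi,\theta)$ and $\tilde\nabla f=(-\nabla_\phi f,\nabla_\theta f)$. Under the assumptions of Nie and Patel (2019, Lemma 3), the Jacobian of $\tilde\nabla f$ at the equilibrium is

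$$A=\begin{bmatrix}0&-P\\P^T&Q\end{bmatrix},\qquad P=\nabla^2_{\phi\theta}f,\quad Q=\nabla^2_{\theta\theta}f\preceq0 .$$

Fix $\kappa\ge1$ and $\chi\ge2$. Let $\mathcal G$ be the class of all pairs $(P,Q)$, of all sizes, with

$$\kappa^{-1}I\preceq-Q\preceq I,\qquad \chi^{-1}I\preceq PP^T\preceq I .$$

Let $\mathcal G_{\rm inv}$ be the subclass with $m=n$, in which $P$ is invertible.

Every such pair comes from a vanilla GAN. Take both the data and the latent variable from $\mathcal N(0,-2Q)$, with $G_\phi(z)=z-2P^T\phi$ and $D_\theta(x)=\theta^Tx$. The quadratic part of $f$ at the origin is then $\phi^TP\theta+\frac12\theta^TQ\theta$.

### 3.2 REGULARIZATION MATRICES AND THE TWO FACTORS

A regularization matrix $\Gamma$ defines the updates $w^{(k+1)}=w^{(k)}+\eta\Gamma\tilde\nabla f(w^{(k)})$. The regularized Jacobian at the equilibrium is $\Gamma A$, and we write $M=-\Gamma A$.

A *block polynomial of degree $j$* is a $2\times2$ block matrix whose blocks are real linear combinations of products of at most $j$ factors from $P,P^T,Q$. The products must have the right shape for all $m,n$, and the empty product is the identity. The coefficients may depend on $\kappa,\chi,\zeta$, but not on the instance.

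We say that $\Gamma$ has *order* $d\ge2$ if it is a block polynomial of degree $d-1$. This covers every fixed linear rule that uses one gradient and $d-1$ rounds of Hessian-vector products, with separate learning rates for the players.

The unit upper bounds in $\mathcal G$ lose no generality. Rescaling $P$ and $Q$ replaces $A$ by $EAE$ with $E$ scalar on each block, and $\Gamma EAE$ is similar to $(E\Gamma E)A$.

We say that $\Gamma$ *achieves* $(\zeta,\tau)$ on a class if the eigenvalues of $M$ satisfy the following on every instance:

- *Phase Factor:* $\operatorname{Re}\lambda>0$ and $|\operatorname{Im}\lambda|\le\zeta\operatorname{Re}\lambda$.
- *Conditioning Factor:* $\max|\lambda|\le\tau\min|\lambda|$.

We say that $\Gamma$ has *iteration count* $N$ if one step size $\eta>0$ makes the spectral radius of $I-\eta M$ at most $1-1/N$ on the whole class.

Throughout, $Z\triangleq1+\zeta^2$. The letters $c,C$ denote positive constants, which are absolute unless stated otherwise.

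## 4 A THREE-PARAMETER GAN EXAMPLE

Fix $\Gamma$ of order $d$. Consider one generator parameter and two discriminator parameters, with

$$P=\frac1d\begin{bmatrix}\sqrt x&\sqrt y\end{bmatrix},\qquad Q=-\begin{bmatrix}1/\kappa&0\\0&q\end{bmatrix},\qquad \frac1\kappa\le q\le1 .\tag{2}$$

Put $y_0=d^2/\chi$ and $\rho=1/(\kappa q)$. The example belongs to $\mathcal G$ when $x,y\ge0$ and $y_0\le x+y\le d^2$. Let $e_1,e_2,e_3$ be the elementary symmetric functions of the eigenvalues of $M$.

**Lemma 1.** *Each $e_j$ is a real polynomial in $(x,y)$ of degree at most $jd/2$. Moreover, $e_3=(x+\rho y)\,\delta(x,y)$ for a polynomial $\delta$.*

*Proof:* See Appendix A.1. $\square$

For $q=1$ and $y=y_0$, the determinant of $M$ therefore vanishes at $x=-d^2/(\kappa\chi)$, whatever $\Gamma$ is. This zero lies just outside the admissible range of $x$, at a distance governed by the product $\kappa\chi$. We first use it for real spectra.

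**Theorem 1.** *If $\Gamma$ of order $d$ achieves $(0,\tau)$ on $\mathcal G$, then $\tau\ge4\kappa\chi/d^2$.*

*Proof:* See Appendix A.2. $\square$

Non-real eigenvalues can move away from the forced zero faster as $x$ grows. The next theorem limits this gain.

**Theorem 2.** *If $\Gamma$ of order $d$ achieves $(\zeta,\tau)$ on $\mathcal G$, then*

$$\tau\ge c\left(\frac{\kappa}{d^2}+\frac{\sqrt{\kappa\chi}}{d}+\frac{\kappa\chi}{d^2Z\min\{d^2,Z\}}\right).$$

*In particular, $\tau\,(1+\zeta^2)\ge c\,\kappa\chi/d^4$.*

*Proof:* See Appendices A.3 and A.4. $\square$

Both proofs use only example (2) and direct sums of two instances of it, so the obstruction does not depend on high dimension.

## 5 OPTIMAL JACOBIAN REGULARIZATION

### 5.1 PREVIOUS METHODS AS ORDER-TWO MATRICES

At the equilibrium, JARE and consensus optimization (ConOpt) use

$$\Gamma_{\rm JARE}=\begin{bmatrix}I&-\gamma P\\\gamma P^T&I\end{bmatrix},\qquad \Gamma_{\rm ConOpt}=\begin{bmatrix}I&-\gamma P\\\gamma P^T&I-\gamma Q\end{bmatrix}.$$

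Both have order two. So do the two one-sided regularizations, extragradient and alternating updates. By Theorem 1, any tuning or linear combination of these methods that removes the Phase Factor on $\mathcal G$ has $\tau\ge\kappa\chi$.

### 5.2 ONE-SIDED REGULARIZATION WITH TWO LEARNING RATES

We regularize only the discriminator and multiply the generator's learning rate by $\beta$:

$$\begin{aligned}\phi^{(k+1)}&=\phi^{(k)}-\eta\beta\,\nabla_\phi f(w^{(k)}),\\ \theta^{(k+1)}&=\theta^{(k)}+\eta\nabla_\theta f(w^{(k)})-\tfrac12\eta\gamma\,\nabla_\theta\|\nabla_\phi f(w^{(k)})\|^2 .\end{aligned}\tag{3}$$

The regularization matrix is $\Gamma=\begin{bmatrix}\beta I&0\\\gamma P^T&I\end{bmatrix}$, which has order two.

**Theorem 3.** *(a) Let $1\le Z\le\sqrt{\kappa\chi}$ and $\Lambda=\kappa+\kappa\chi/Z$. With $\beta=\chi/\kappa$ and $\gamma=\chi/Z$, the updates (3) achieve $(\zeta,4\Lambda)$ on $\mathcal G$. With $\eta=\kappa/\Lambda$ they have iteration count $2\Lambda$.*

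*(b) With $\beta=\sqrt\chi/\kappa$ and $\gamma=\sqrt\chi$, they achieve $\big(0,\kappa(1+\sqrt\chi)^2\big)$ on $\mathcal G$.*

*Proof:* See Appendix B. $\square$

Part (b) shows that Theorem 1 has the sharp constant for $d=2$ as $\chi\to\infty$. For a numerical comparison, take $\kappa=\chi=10^4$. Every order-two method with real spectrum has $N\ge\tau/2\ge5\times10^7$, while part (a) with $\zeta\approx100$ gives $N=4\times10^4$.

## 6 THE FRONTIER FOR GENERAL GANS

Let $\tau_d(\zeta)$ be the infimum of all $\tau$ such that some $\Gamma$ of order $d$ achieves $(\zeta,\tau)$ on $\mathcal G$.

**Theorem 4.** *For all $d\ge2$ and $\zeta\ge0$, let*

$$F=1+\frac{\kappa}{d^2}+\frac{\sqrt{\kappa\chi}}{d}+\frac{\kappa\chi}{d^2Z}.$$

*Then $cF/\min\{d^2,Z\}\le\tau_d(\zeta)\le CF$. Hence $\tau_d(\zeta)\asymp F$ whenever either $d$ or $\zeta$ is bounded, and (1) holds for each fixed order.*

*Proof:* See Appendix C.1. $\square$

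**Corollary 1.** *Fix $d$. The best iteration count on $\mathcal G$ with Phase Factor at most $\zeta$ has the order (1). Its smallest order is $\kappa+\sqrt{\kappa\chi}$, and reaching this order requires $Z=\Omega(\min\{\chi,\sqrt{\kappa\chi}\})$.*

*Proof:* See Appendix C.2. $\square$

For a given Jacobian, a large Phase Factor limits the step size. Once the regularization is ours to choose, suppressing the Phase Factor costs more in conditioning than it saves.

The success of JARE is explained by the subclass with invertible $P$, whose frontier is different.

**Theorem 5.** *Fix $d$. On $\mathcal G_{\rm inv}$, the best $\tau$ achievable together with $\zeta$ has order $\sqrt\chi+\chi\min\{Z^{-1/2},\kappa/Z\}$.*

*Proof:* See Appendix C.3. $\square$

As $\gamma\to\infty$, the eigenvalues of $-\gamma^{-1}\Gamma_{\rm JARE}A$ tend to those of $P^TP$ when $P$ is invertible (Nie and Patel, 2019, Theorem 5). The limiting guarantee $\tau=\chi$ of JARE is thus optimal up to a constant at bounded $\zeta$. Table 1 compares the two classes.

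| | $P$ invertible | $P$ may have a kernel |
|---|---|---|
| Best $\tau$ at bounded $\zeta$ | $\chi$ | $\kappa\chi$ |
| Best $\tau$ over all $\zeta$ | $\sqrt\chi$ | $\kappa+\sqrt{\kappa\chi}$ |
| Smallest $1+\zeta^2$ reaching it | $\min\{\chi,\kappa\sqrt\chi\}$ | $\min\{\chi,\sqrt{\kappa\chi}\}$ |

*Table 1: Optimal guarantees for regularization matrices of a fixed order, up to constants.*

Finally, we add $L$ momentum terms. Consider methods whose linearization is

$$w^{(k+1)}=w^{(k)}+\Gamma Aw^{(k)}+\sum_{i=1}^{L}B_i\big(w^{(k-i+1)}-w^{(k-i)}\big),$$

where $\Gamma$ has order $d$ and the $B_i$ are block polynomials of degree $d$. This includes heavy-ball, Nesterov, negative momentum and optimistic updates. Let $U$ be the matrix that advances $(w^{(k)},\dots,w^{(k-L)})$ by one step.

**Theorem 6.** *Suppose that on $\mathcal G$ the spectral radius of $U$ is at most $1-1/N$, and the eigenvalues of $I-U$ have imaginary-to-real ratio at most $\zeta$ in modulus. Then $N\ge c_L\,\kappa\chi/(d^2Z^{3L+2})$, where $c_L>0$ depends only on $L$.*

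*Proof:* See Appendix C.4. $\square$

With bounded order and bounded memory, any improvement on the order $\kappa\chi$ therefore requires an unbounded Phase Factor.

## 7 DISCUSSION AND CONCLUSIONS

We determined which combinations of the Phase Factor and the Conditioning Factor a regularization of fixed order can guarantee. When $P$ is invertible, the conditioning of $Q$ can be removed together with the Phase Factor, as JARE does. When $P$ has a kernel, the product $\tau(1+\zeta^2)$ stays at least of order $\kappa\chi$, and one-sided regularization with two learning rates is optimal along the whole frontier.

The analysis has limitations. When $d$ and $\zeta$ both grow, the bounds in Theorem 4 differ by a factor of up to $\min\{d^2,Z\}$, and we have not closed this gap. The constant in Theorem 2 is far from optimized, and we do not claim that the exponent in Theorem 6 is sharp. All results are local, deterministic and worst-case, and we report no experiments. Regularizations that adapt their coefficients to the instance are not covered.

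# Appendix

## A Proofs in Section 4

Both classes are closed under direct sums, and block polynomials respect direct sums. So if $\Gamma$ achieves $(\zeta,\tau)$, eigenvalues from two different instances also have moduli within a factor $\tau$. In all lower bounds we multiply $\Gamma$ by a positive constant so that every eigenvalue of every instance lies in

$$\mathcal S=\{\lambda:\ 1/\tau\le|\lambda|\le1,\ \operatorname{Re}\lambda\ge|\lambda|/\sqrt Z\}.$$

### A.1 Proof of Lemma 1

The entries of $M$ are polynomials of degree at most $d$ in $(\sqrt x,\sqrt y)$. Changing the sign of either entry of $P$ conjugates $M$ and $\Gamma$ by a diagonal sign matrix. Hence $e_j$ and $\det\Gamma$ are even in each entry, and so are polynomials in $(x,y)$, with the stated degree for $e_j$. Finally, $e_3=\det\Gamma\cdot\det(-A)$ and $\det(-A)=q(x+\rho y)/d^2$. $\square$

### A.2 Proof of Theorem 1

For $R>1$ let $\omega(R)=\frac{\sqrt R+1}{\sqrt R-1}$. We use Chebyshev's inequality (Borwein and Erdélyi, 1995): a real polynomial of degree at most $\ell$ that is bounded by $1$ on $[1/R,1]$ has modulus at most $\omega(R)^\ell$ at $0$.

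We may assume $\tau>1$, by increasing $\tau$ and passing to the limit. Take $q=1$, and parametrize the line through $(0,y_0)$ and $(d^2,0)$ by $\sigma=(x+y/\kappa)/d^2$. The segment between these points lies in $\mathcal G$ and corresponds to $\sigma\in[1/(\kappa\chi),1]$. On it, the matrix

$$B=\frac{(\tau+1)I-2\tau M}{\tau-1}$$

has spectrum in $[-1,1]$.

Let $T_k$ be the Chebyshev polynomial of degree $k$. As in Lemma 1, $\operatorname{tr}T_k(B)$ is a polynomial in $\sigma$ of degree at most $kd/2$. It is bounded by $3$ on the segment, so its modulus at $\sigma=0$ is at most $3\,\omega(\kappa\chi)^{kd/2}$.

At $\sigma=0$ the matrix $M$, now complex, is singular. Write the eigenvalues of $B$ there as $(z_i+z_i^{-1})/2$, with $z_1=\omega(\tau)$. Then $2\operatorname{tr}T_k(B)=\sum_i(z_i^k+z_i^{-k})$. For a sum of $k$-th powers, the upper limit of the $k$-th root of its modulus is the largest modulus of a base, because the poles of the generating function cannot cancel. Hence $\omega(\tau)\le\omega(\kappa\chi)^{d/2}$, that is,

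$$\operatorname{artanh}\tau^{-1/2}\le\tfrac d2\operatorname{artanh}(\kappa\chi)^{-1/2}.$$

Since $\tanh(au)\le a\tanh u$ for $a\ge1$ and $u\ge0$, we get $\tau^{-1/2}\le\frac d2(\kappa\chi)^{-1/2}$. $\square$

### A.3 Three Auxiliary Lemmas

Markov's inequality (Borwein and Erdélyi, 1995) states that $\max_J|g'|\le2\ell^2|J|^{-1}\max_J|g|$ for a real polynomial $g$ of degree at most $\ell$ and an interval $J$. If $\ell\le rd$ and $|J|\ge d^2/4$, iterating it and applying Taylor's formula gives

$$|g^{(i)}(x)|\le(8r^2)^i\exp(8r^2)\max_J|g|\qquad\text{whenever }\operatorname{dist}(x,J)\le1 .\tag{4}$$

The scaling by $d$ in (2) was chosen so that these bounds do not depend on $d$.

**Lemma 2.** *Let $e_0=1,e_1,\dots,e_r$ be the elementary symmetric functions of the eigenvalues of a real $r\times r$ matrix with spectrum in $\mathcal S$. Then*

$$0<e_j\le2^r,\qquad e_{j-1}e_{j+1}\le4^rZe_j^2\ \ (0<j<r),\qquad \frac{e_r}{e_{r-1}}\ge\frac1{r\tau}.$$

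*If $r=3$, then also $e_3\le e_1e_2$.*

*Proof.* Order the eigenvalues by decreasing modulus, keeping conjugate pairs adjacent. Let $E_j$ be the product of the first $j$ moduli. Then $e_j\le2^rE_j$ and $E_{j-1}E_{j+1}\le E_j^2$.

The polynomial $\sum_j e_ju^j$ is a product of factors $1+\lambda u$ and $1+2\operatorname{Re}\lambda\,u+|\lambda|^2u^2$, all with positive coefficients. The first $j$ eigenvalues split at most one pair, so keeping one term of the product gives $e_j\ge E_j/\sqrt Z$. This proves the first two claims. The others follow from $e_{r-1}/e_r=\sum_i\lambda_i^{-1}$ and, for $r=3$, from $e_1e_2-e_3=\prod_{i<j}(\lambda_i+\lambda_j)>0$. $\square$

**Lemma 3.** *Let $e_1,\dots,e_r$ be real polynomials in $x$ whose derivatives of order at most $r$ are bounded by $K$ on $[-1,1]$. Suppose that for each $x\in[0,1]$ their values are as in Lemma 2. If $e_r(-s)=0$ with $s>0$, then $\tau Z^{r-1}s\ge c(r,K)$.*

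*Proof.* Constants here depend on $r$ and $K$. Put $t_j=e_j(0)/e_{j-1}(0)$. We construct numbers $1\ge\ell_1\ge\dots\ge\ell_r$ of the form $\ell_j=c_jt_j/Z^{j-1}$, with constants $c_j\le1$, such that

$$|e_j(x)-e_j(0)|\le e_j(0)/2\qquad\text{for }|x|\le\ell_j .$$

For $j=1$ this follows from $|e_1'|\le K$ and $t_1\le r$.

Suppose that $\ell_1,\dots,\ell_j$ have been found. Lemma 2 gives $0<e_{j+1}\le CZt_je_j(0)$ on $[0,\ell_j]$. The Taylor polynomial of $e_{j+1}$ of degree $j$ at $0$ has remainder at most $K|x|^{j+1}$. Since $\ell_j\le t_i$ for $i\le j$,

$$\ell_j^{\,j+1}\le t_j\,(t_1\cdots t_j)=t_je_j(0).$$

So the Taylor polynomial is also bounded by $CZt_je_j(0)$ on $[0,\ell_j]$. Equivalence of norms on polynomials of degree at most $j$, in the variable $x/\ell_j$, bounds its coefficients. Adding the remainder back, we get

$$|e_{j+1}(x)-e_{j+1}(0)|\le CZt_je_j(0)\,\frac{|x|}{\ell_j}\qquad\text{for }|x|\le\ell_j .$$

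As $e_{j+1}(0)=t_{j+1}e_j(0)$, we can take $\ell_{j+1}=c\,\ell_jt_{j+1}/(Zt_j)$ with $c$ small. This is at most $\ell_j$, because $t_{j+1}\le4^rZt_j$.

Thus $e_r$ has no zero in $[-\ell_r,0]$, and $s>\ell_r\ge c_r/(r\tau Z^{r-1})$. $\square$

The third lemma needs some notation. At $P=0$ we have $\Gamma=\operatorname{diag}(g_0I,\,g(-Q))$ for a number $g_0$ and a polynomial $g$ of degree at most $d-1$. Put $h(q)=qg(q)$. Let $q_1=1/\kappa$, and let $q_2$ maximize $|h|$ on $[1/\kappa,1]$. Write $h_i=h(q_i)$ and $\rho_*=q_1/q_2$. If $h_2\ne0$, then

$$\max\{|h_1/h_2|,\ \rho_*\}\le Cd^2/\kappa .\tag{5}$$

This is trivial for $\kappa<d^2$. Otherwise, apply (4) to $u\mapsto h(u/d^2)$ on $[d^2/\kappa,d^2]$ and use $h(0)=0$. This gives $|h(q)|\le Cd^2q|h_2|$ on $[0,1]$, and (5) follows by taking $q=q_1$ and $q=q_2$.

For the scalar instance $P=\sqrt x/d$, $Q=-q_i$, write the trace of $M$ as $a_i(x)$ and its determinant as $x\,b_i(x)$. As in Lemma 1, $a_i$ and $b_i$ are polynomials, and

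$$a_i(0)=h_i,\qquad b_i(0)=\frac{g_0h_i}{q_id^2}.\tag{6}$$

**Lemma 4.** *Suppose that all spectra on $\mathcal G_{\rm inv}$ lie in $\mathcal S$ and that $y_0\le1$. Then:*

1. *$a_i,a_i',b_i,b_i'$ are bounded by $C$ on $[0,1]$.*
2. *$|b_1(0)|\le CZ\max\{|h_1|,y_0\}$.*
3. *There is an absolute constant $C_0\ge1$ such that $|h_1|\ge C_0y_0$ implies $\tau\ge c\kappa\chi/(d^4Z)$.*

*Proof.* The trace and determinant are bounded by $2$ on $[y_0,d^2]$, so (4) bounds their derivatives on $[0,1]$. Since $b_i(x)$ is the average of the derivative of the determinant over $[0,x]$, claim 1 follows.

Let $x_1=\min\{1,\max\{|h_1|,y_0\}\}$, which lies in $[y_0,1]$. Claim 1 gives $a_1(x_1)\le Cx_1$. Lemma 2 then gives $0<x_1b_1(x_1)\le CZx_1^2$. With $|b_1'|\le C$, this proves claim 2.

Choose $C_0$ at least twice the bound on $|a_2'|$, and suppose $|h_1|\ge C_0y_0$. Since $|h_2|\ge|h_1|$ and $a_2(y_0)>0$, we have $a_2(y_0)\ge|h_2|/2$. By (6) and claim 2,

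$$|b_2(0)|=\rho_*|h_2/h_1|\,|b_1(0)|\le CZ\rho_*|h_2| .$$

Lemma 2, the inequality $y_0\le|h_1|$ and (5) now give

$$\frac1{2\tau}\le\frac{y_0b_2(y_0)}{a_2(y_0)}\le Cy_0\Big(Z\rho_*+\frac{y_0}{|h_2|}\Big)\le\frac{CZd^4}{\kappa\chi}.\qquad\square$$

### A.4 Proof of Theorem 2

We prove four lower bounds, whose maximum gives the theorem.

**Step 1: $\tau\ge c\kappa/d^2$.** When $y=0$, the second discriminator coordinate in (2) decouples and has eigenvalue $h(q)$. Hence $1/\tau\le h(q)\le1$ on $[1/\kappa,1]$. By (5),

$$1/\tau\le h_1\le Cd^2h_2/\kappa,\tag{7}$$

and $h_2\le1$ gives the claim.

**Step 2: $\tau\ge c\sqrt{\kappa\chi}/d$.** Fix $q=1$ and $y=y_0$, and put $s=d^2/(\kappa\chi)$. We may assume $s\le1$. The example is in $\mathcal G$ for $x\in[0,d^2/2]$, so (4) bounds the first three derivatives of each $e_j$ on $[-1,1]$. Since $\delta(x)$ is the average of $e_3'$ over $[-s,x]$, also $|\delta'|\le C$ on $[0,1]$.

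Let $t\le1$ be the spectral radius of $M$ at $x=0$. Then $e_1(0),e_2(0)\le3t$ and $e_3(0)\ge t/\tau^2$. At $x=t$, Lemma 2 gives

$$t\,\delta(t)\le e_3(t)\le e_1(t)e_2(t)\le Ct^2 .$$

Thus $\delta(0)\le Ct$, and $t/\tau^2\le e_3(0)=s\,\delta(0)\le Cst$.

**Step 3: $\tau\ge c\kappa\chi/(d^2Z^2)$.** Apply Lemma 3 with $r=3$ to the family of Step 2.

**Step 4: $\tau\ge c\kappa\chi/(d^4Z)$.** Let $C_1\ge1$ be an absolute constant chosen below. If $h_2\le C_1Zy_0$, the claim follows from (7). Otherwise $y_0\le1$, and Lemma 4 settles the case $h_1\ge C_0y_0$. Writing $t=h_2$, we may therefore assume

$$t>C_1Zy_0,\qquad h_1<C_0y_0 .$$

Lemma 4 then gives $|b_1(0)|\le CZy_0\le Ct$.

Take example (2) with $q=q_2$. It is in $\mathcal G$ on the rectangle $[0,d^2/2]\times[y_0,d^2/2]$, whose sides have length at least $d^2/4$. Applying (4) in each variable bounds all partial derivatives of the $e_j$ of order at most three on $[-1,1]\times[0,1]$. The formula

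$$\delta(x,y)=\int_0^1\partial_xe_3\big(ux-(1-u)\rho_*y,\ y\big)\,du$$

then bounds those of $\delta$ of order at most two on $[0,1]^2$.

On the line $y=0$ the matrix $M$ splits, which gives the polynomial identities

$$e_1=t+a_1(x),\qquad e_2=t\,a_1(x)+x\,b_1(x),\qquad \delta=t\,b_1(x).$$

Moving from $y=0$ to $y=y_0$ changes these functions and their $x$-derivatives by at most $Cy_0$. From now on, fix $y=y_0$. For a small absolute constant $c_0\le1$ and a large enough $C_1$, we obtain on $0\le x\le c_0t$

$$t/2\le e_1(x)\le Ct,\qquad |e_2'(x)|\le Ct,\qquad |\delta'(x)|\le Ct .$$

Put $\varepsilon=e_2(0)$ and $x_*=\min\{c_0t,\ \varepsilon/t\}$. Since $tx_*\le\varepsilon$,

$$e_2(x_*)\le C\varepsilon,\qquad \delta(0)\le\delta(x_*)+C\varepsilon .$$

We bound $x_*\delta(x_*)\le e_3(x_*)$ by Lemma 2, in two cases.

- If $x_*=\varepsilon/t$, then $e_3\le CZe_2^2/e_1\le CZ\varepsilon^2/t$ at $x_*$.
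- If $x_*=c_0t$, then $e_3\le e_1e_2\le Ct\varepsilon$ at $x_*$.

In both cases $\delta(x_*)\le CZ\varepsilon$, so $\delta(0)\le CZ\varepsilon$. Finally, Lemma 2 and (5) give

$$\frac1{3\tau}\le\frac{e_3(0)}{e_2(0)}=\frac{\rho_*y_0\,\delta(0)}{\varepsilon}\le CZ\rho_*y_0\le\frac{CZd^4}{\kappa\chi}.\qquad\square$$

## B Proof in Section 5

*Proof of Theorem 3.* Let $H=-Q$. An eigenvector $(u,v)$ of $M$ satisfies

$$\beta Pv=\lambda u,\qquad -P^Tu+(H+\gamma P^TP)v=\lambda v .$$

We have $v\ne0$, since $P^T$ is injective. Also $\lambda\ne0$, since otherwise $Pv=0$ and $v^*Hv=0$. Take $\|v\|=1$, and put $q_v=v^*Hv\in[1/\kappa,1]$ and $k_v=\|Pv\|^2\in[0,1]$. Then

$$\lambda^2-(q_v+\gamma k_v)\lambda+\beta k_v=0 .\tag{8}$$

*Real eigenvalues.* By (8), $0<\lambda\le1+\gamma$. Suppose $\lambda<1/\kappa$. Then $(H-\lambda I)v=(1-\gamma\lambda/\beta)P^Tu$, so $u\ne0$ and

$$\lambda u=(\beta-\gamma\lambda)\,P(H-\lambda I)^{-1}P^Tu .$$

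As $P(H-\lambda I)^{-1}P^T\succeq\chi^{-1}I$, we get $\lambda=(\beta-\gamma\lambda)\nu$ for some $\nu\ge1/\chi$. Every real eigenvalue therefore satisfies

$$\min\Big\{\frac1\kappa,\ \frac{\beta}{\gamma+\chi}\Big\}\le\lambda\le1+\gamma .\tag{9}$$

*Non-real eigenvalues.* Here $|\lambda|^2=\beta k_v$ and $2\operatorname{Re}\lambda=q_v+\gamma k_v$. In both parts of the theorem $\gamma/\beta=\kappa/Z$, with $Z=1$ in part (b). So $z=\kappa\lambda$ satisfies

$$2\operatorname{Re}z\ge1+|z|^2/Z .\tag{10}$$

This implies $\operatorname{Re}z\ge|z|/\sqrt Z$, which is the required Phase Factor. In particular, all eigenvalues are real when $Z=1$, and part (b) follows from (9).

In part (a), (9) puts the real values of $z$ in $[\frac12,\Lambda]$, and (10) gives $|z-Z|\le Z-\frac12$ for the others. Since $Z\le\Lambda$, all of them satisfy $|z-\Lambda|\le\Lambda-\frac12$. Hence $\frac12\le|z|\le2\Lambda$ and $|1-\eta\lambda|\le1-1/(2\Lambda)$. $\square$

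## C Proofs in Section 6

### C.1 Proof of Theorem 4

The lower bound is Theorem 2 together with $\tau\ge1$. For the upper bound we apply a polynomial of Fejér type to the matrix of Theorem 3. Let $j=\lfloor d/2\rfloor$, and define $p$ of degree $j$ by

$$p(\sin^2\vartheta)=\frac1j\sum_{i=1}^j\sin^2(i\vartheta)=\frac12+\frac1{4j}-\frac{\sin((2j+1)\vartheta)}{4j\sin\vartheta}.$$

For $0\le\vartheta\le\pi/(2j)$, use the first form and $\sin(i\vartheta)\ge2i\vartheta/\pi$. For $\pi/(2j)\le\vartheta\le\pi/2$, use the second form and $j\sin\vartheta\ge1$. This gives

$$p(0)=0,\qquad \tfrac18\min\{1,j^2u\}\le p(u)\le1\quad\text{on }[0,1].$$

Thus $p'(0)\ge j^2/8$, while Markov's inequality gives $|p^{(i)}(0)|\le(2j^2)^i$. For complex $u$ with $j^2|u|\le1$, it follows that

$$p(u)=p'(0)\,u\,(1+\xi),\qquad |\xi|\le Cj^2|u| .$$

Let $c_1\le1$ be a small absolute constant. Apply Theorem 3(a) with $Z$ replaced by

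$$Z_0=\max\big\{1,\ \min\{Z/9,\ c_1\sqrt{\kappa\chi}/j\}\big\},$$

so that $\Lambda=\kappa+\kappa\chi/Z_0$. Since $p(0)=0$, we have $p(\kappa M/\Lambda)=-\Gamma'A$ with $\Gamma'$ of order $2j\le d$. Its eigenvalues are $p(z/\Lambda)$, with $z$ as in Appendix B.

Real values of $z$ give eigenvalues in $[c\min\{1,j^2/\Lambda\},1]$. Non-real values occur only if $Z_0>1$. In that case $j^2/\Lambda\le c_1^2/Z_0$, and (10) gives

$$j^2|z|/\Lambda\le2c_1^2\cos\arg z .$$

For small $c_1$ we get $|\xi|\le\frac12\cos\arg z$. Therefore

$$\cos\arg p(z/\Lambda)\ge\tfrac13\cos\arg z\ge\frac1{3\sqrt{Z_0}}\ge\frac1{\sqrt Z},\qquad \frac{cj^2}{\Lambda}\le|p(z/\Lambda)|\le C .$$

So $\Gamma'$ achieves $\big(\zeta,\,C(1+\Lambda/j^2)\big)$. The claim follows from $\Lambda\le\kappa+9\kappa\chi/Z+j\sqrt{\kappa\chi}/c_1$. $\square$

### C.2 Proof of Corollary 1

Iteration count $N$ forces $1/N\le|\eta\lambda|\le2$, so $\tau=2N$ is achieved and Theorem 2 gives the lower bound. Theorem 3(a), with $Z$ replaced by $\min\{Z,\sqrt{\kappa\chi}\}$, gives the upper bound. Finally, $\kappa\chi/Z=O(\kappa+\sqrt{\kappa\chi})$ is equivalent to $Z=\Omega(\min\{\chi,\sqrt{\kappa\chi}\})$. $\square$

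### C.3 Proof of Theorem 5

*Lower bound.* As $d$ is fixed, we may assume $y_0\le1$. By Lemma 4, $\tau^{-2}\le y_0b_1(y_0)\le Cy_0$, so $\tau\ge c\sqrt\chi/d$. If $|h_1|\ge C_0y_0$, the same lemma gives $\tau\ge c\kappa\chi/(d^4Z)$. Otherwise $1/(\tau\sqrt Z)\le a_1(y_0)\le Cy_0$, so $\tau\ge c\chi/(d^2\sqrt Z)$.

*Upper bound.* Use (3) with $\beta=\chi$ and $\gamma=\chi\min\{2/\sqrt Z,\ \kappa/Z\}$. Since $P$ is invertible, $k_v\ge1/\chi$ in (8). A non-real eigenvalue has $|\lambda|=\sqrt{\chi k_v}\in[1,\sqrt\chi]$ and

$$\Big(\frac{\operatorname{Re}\lambda}{|\lambda|}\Big)^2=\frac{(q_v+\gamma k_v)^2}{4\chi k_v}\ge\max\Big\{\frac{\gamma}{\kappa\chi},\ \frac{\gamma^2}{4\chi^2}\Big\}\ge\frac1Z .$$

A real eigenvalue has $0<\lambda\le1+\gamma$ and $1/\lambda\le(q_v+\gamma k_v)/(\chi k_v)\le3$. Hence $\tau\le3\max\{1+\gamma,\sqrt\chi\}$. $\square$

### C.4 Proof of Theorem 6

Use example (2) with $q=1$ and $y=y_0$. The matrix $(I-U)/2$ has size $r=3(L+1)$. For $x\in[0,d^2/2]$, its spectrum lies in $\mathcal S$ with $\tau=2N$. As in Lemma 1, its elementary symmetric functions are polynomials in $x$ of degree at most $rd/2$, so (4) bounds their derivatives on $[-1,1]$ in terms of $L$ alone.

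At $x=-d^2/(\kappa\chi)$ the matrix $A$ has a complex null vector $v$. Then $(v,\dots,v)$ is fixed by $U$, so $e_r$ vanishes there. Lemma 3 gives $2NZ^{3L+2}d^2/(\kappa\chi)\ge c(L)$. $\square$
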